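# Minimax Rates for Integrated Density Derivative Products from Fixed, Random and Data-driven Bins

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We find the minimax rate for estimating $\int f^{(\gamma)}f^{(\nu)}$, with $\gamma\le\nu$ and $\gamma+\nu$ even, when $n$ observations from a density on $[0,1]$ of known Hölder smoothness $s>\nu$ are reduced to counts in $g$ intervals. The upper and lower bounds agree up to constants for all $n\ge2$ and all $g$. Put $\alpha=\min(2s-\gamma-\nu,s+1)$. The best fixed bins add a term of order $g^{-\alpha}$ to the root-mean-squared error attainable from the raw data, and equal bins add a further term $g^{-(s+1-\nu)}$. With the best random bin edges the cost is $g^{-\alpha-1/2}+(n^2g)^{-\alpha/(4s+2)}$. We also treat edges that depend on the data but stay in place when observations are moved within their bins, as sample quantiles and sequentially chosen edges do. Such rules cannot improve on the rate of random edges when $s\ge\frac14$. When $s<\frac14$ they can, and we determine for which $g$ and by how much.

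*Keywords*: BOUNDARY EFFECTS; DATA BINNING; GROUPED DATA; MINIMAX LOWER BOUND; QUADRATIC FUNCTIONAL; SEQUENTIAL DESIGN

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent observations from an unknown density $f$ on $[0,1]$, which need not vanish at the end points. The quantity to be estimated is

$$\theta=\theta_{\gamma,\nu}(f)=\int_0^1 f^{(\gamma)}(x)f^{(\nu)}(x)\,dx,$$

where $0\le\gamma\le\nu$ and $\gamma+\nu=2m$ is even. Cheng (1997) estimated it, for use in bandwidth selection, by fitting local polynomials to the counts in $g$ equal bins. That analysis takes the bin width to be negligible relative to the bandwidth. Hall and Wand (1996) studied the errors that binning causes in particular kernel estimators. We ask how well any estimator can do with $g$ counts, and how much is gained by choosing the bins better.

Three improvements on equal bins turn out to be possible. First, $O(\log g)$ extra edges remove the loss that equal bins incur at the boundaries. Second, clusters of narrow bins, placed at random and on many scales, gain a factor $g^{-1/2}$, until a term involving both $n$ and $g$ takes over. Third, looking at some counts before choosing further edges can improve the rate, but only if the smoothness is below $\frac14$. Our main lower bound shows that no other gain in rate is available in a wide class of data-driven rules. It rests on an exact identity for the expected number of pairs of observations that share an interval, weighted inversely by its probability.

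For raw data without boundaries the rates go back to Bickel and Ritov (1988) and Birgé and Massart (1995). Functionals whose derivatives involve point evaluations, as happens here at a boundary, were studied by Goldstein and Messer (1992). The raw data rate is only our baseline; the subject of this paper is the dependence on $g$.

Two earlier results are close to ours. Bakhvalov (1959) showed that randomization gains a factor $g^{-1/2}$ in integrating a function from $g$ exact values. Our functional is non-linear, and narrow bins have noisy counts. Acharya *et al.* (2020) showed that, with shared randomness, testing uniformity on $D$ categories at distance $\eta$ from $g$-valued messages needs about $D/(\eta^2\sqrt g)$ observations; see also Szabó *et al.* (2023). Taking $\eta=D^{-s}$ gives the resolution $D=(n^2g)^{1/(4s+2)}$ that appears below. Their messages use arbitrary subsets of categories and each observation is reported once, whereas our bins are intervals and the same sample may be interrogated repeatedly. We also borrow the multilevel Monte Carlo idea (Heinrich, 1998; Giles, 2008), the deletion of diagonal terms (Hall and Marron, 1987) and the random sign alternatives of Ingster (1987).

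Section 2 defines the binning rules and the estimators. Section 3 gives the minimax rates, and Section 4 applies them to bandwidth selection. The proofs are in the appendices.

## 2. THE BINNING RULES AND THE ESTIMATORS

Fix $s>\nu$ and $M>1$, and let $r=\lceil s\rceil$. Let $\mathcal F$ be the class of densities on $[0,1]$ with

$$\|f\|_s=\max_{0\le i<r}\|f^{(i)}\|_\infty+\sup_{x\ne y}\frac{|f^{(r-1)}(x)-f^{(r-1)}(y)|}{|x-y|^{s-r+1}}\le M .$$

Positive constants $C$ and $c$, and those implied by $\asymp$, depend only on $(s,M,\gamma,\nu)$. Put

$$\alpha=\min(2s-2m,\ s+1),\qquad \beta=s+1-\nu .$$

Write $F$ for the distribution function and $\mathbb F_n$ for its empirical version, and let $\xi$ be a randomizing variable independent of the sample. A *binning rule* is a measurable choice of a set $T=T(\xi,X_1,\ldots,X_n)\subset(0,1)$ of at most $g-1$ edges. The statistician sees $\xi$, $T$ and $\mathbb F_n(t)$ for $t\in T$. We distinguish five classes of rules:

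* (E) *equal*: $T=\{1/g,\ldots,(g-1)/g\}$;
* (F) *fixed*: $T$ is non-random;
* (R) *random*: $T$ depends only on $\xi$;
* (S) *sequential*: each edge, and the decision to stop, is a function of $\xi$ and of the values of $\mathbb F_n$ at the earlier edges;
* (I) *ignorable*: $T(\xi,x')=T(\xi,x)$ whenever $x,x'\in[0,1]^n$ are such that, for each $i$, either $x_i'=x_i$ or these two points lie in the same component of $[0,1]\setminus T(\xi,x)$.

Each class contains its predecessors. Class (I) also contains rules that cut at order statistics, with ranks chosen in advance or sequentially. Its name follows Heitjan and Rubin (1991). Some restriction of this kind is needed, since otherwise one edge could encode the whole sample.

The estimators come from an expansion of $\theta$ into local terms. Let $j_0$ be the least integer with $2^{j_0}\ge8r$. For $j\ge j_0$ put $\delta_j=2^{-j}$ and take nodes $t_{jk}=k\delta_j$, $0\le k\le 2^j$. For equal bins, round each node to the nearest multiple of $1/g$. Only levels with $2^j\le g/2$ will then be used, and higher levels are left unrounded, so always $|t_{jk}-k\delta_j|\le\delta_j/4$.

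Let $P_{jk}$ be the polynomial of degree at most $r$ that interpolates $F$ at a fixed set of $r+1$ consecutive nodes of level $j$ including $t_{jk}$. Thus $P_{jk}'$ is a local polynomial fit to $r$ bin probabilities. Choose an infinitely differentiable $\chi$, supported in $[-\frac23,\frac23]$, with $\sum_{k\in\mathbb Z}\chi(x-k)=1$. Define

$$\chi_{jk}(x)=\chi(2^jx-k),\qquad F_j=\sum_{k=0}^{2^j}\chi_{jk}P_{jk},\qquad f_j=F_j'. \tag{1}$$

With $B(u,v)=\frac12\int_0^1(u^{(\gamma)}v^{(\nu)}+u^{(\nu)}v^{(\gamma)})$, put

$$Y_*=\theta(f_{j_0}),\qquad Y_{jk}=B\big[\{\chi_{jk}(F_{j+1}-F_j)\}',\ f_{j+1}+f_j\big].$$

Each of these is a quadratic form in the values of $F$ at a bounded number of nodes. Replacing every product $F(t)F(t')$ by

$$\{n\,\mathbb F_n(t)\,\mathbb F_n(t')-\mathbb F_n(t\wedge t')\}/(n-1)$$

gives unbiased estimators $\hat Y_*$ and $\hat Y_{jk}$. Call $k$ *interior* if $0<k<2^j$, and write $z_j=(n\delta_j^{2s+1})^{-1/2}$.

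*Lemma 1.* For $f\in\mathcal F$ we have $\theta=Y_*+\sum_{j\ge j_0}\sum_kY_{jk}$ and $\operatorname{sd}(\hat Y_*)\le Cn^{-1/2}$. For interior $k$, and any non-random set $A$ of interior indices,

$$|Y_{jk}|\le C\delta_j^{\alpha+1},\qquad \operatorname{sd}\Big(\sum_{k\in A}\hat Y_{jk}\Big)\le C|A|^{1/2}\delta_j^{\alpha+1}(z_j+z_j^2). \tag{2}$$

For $k=0$ or $2^j$,

$$|Y_{jk}|\le C\delta_j^{\beta},\qquad \operatorname{sd}(\hat Y_{jk})\le C\delta_j^{\beta}(z_j+z_j^2). \tag{3}$$

We estimate $\theta$ by

$$\hat\theta=\hat Y_*+\sum_{j_0\le j<J_b}(\hat Y_{j0}+\hat Y_{j,2^j})+\sum_{j_0\le j<J_1}\frac{2^j-1}{|A_j|}\sum_{k\in A_j}\hat Y_{jk}, \tag{4}$$

placing an edge at every node that it uses. Write $J(x)=\max(j_0,\lfloor\log_2x\rfloor)$. Let $\varepsilon\in(0,\frac12]$ be a small constant, and put $J_0=J(\varepsilon g\wedge n^{2/(4s+1)})$. For $j<J_0$, the set $A_j$ consists of all interior indices. The other choices are as follows.

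(a) For equal bins, $J_1=J_0$ and $J_b=J(\varepsilon g\wedge n^{1/(2s+1)})$.

(b) For fixed bins, $J_1=J_0$ and $J_b=J(g^{(\alpha+1)/\beta}\wedge n^{1/(2s+1)})$.

(c) For random bins, use (b) if $\varepsilon g\ge n^{2/(4s+1)}$. Otherwise take $J_b$ as in (b) and $J_1=J\{g^{1+1/(2\alpha)}\wedge(n^2g)^{1/(4s+2)}\}$, which is at least $J_0$. For $J_0\le j<J_1$, let $A_j$ be a simple random sample of interior indices, of size

$$|A_j|=\left\lceil\frac{2^{J_0}-1}{\{1+\min(j-J_0,J_1-j)\}^2}\right\rceil . \tag{5}$$

One more estimator is needed when $\gamma=\nu=0$, $s<\frac14$ and $n^{4s}<g\le n$. Put $\ell=\lfloor\log_2n\rfloor$ and $\delta=2^{-\ell'}$, where $\ell'=\lfloor(4s+1)^{-1}\log_2(ng)\rfloor\ge\ell$. Draw a simple random sample of $G=\lfloor\varepsilon g\rfloor$ dyadic intervals of length $2^{-\ell}$, cut at their ends, and call their union $S$. Within $S$, repeatedly halve any bin that is longer than $\delta$ and holds at least two observations. This reveals the number $Q$ of ordered pairs $i\ne i'$ for which $X_i$ and $X_{i'}$ share a dyadic interval of length $\delta$ in $S$. Put

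$$\tilde\theta=\frac{Q}{n(n-1)\,\delta\,|S|}. \tag{6}$$

If the supply of $g-1$ edges runs out first, stop and report 0.

## 3. MINIMAX RATES FOR INTEGRATED DENSITY DERIVATIVE PRODUCTS

For each class $\mathrm X$ of binning rules define

$$R_{\mathrm X}(n,g)=\inf_{T\in \mathrm X}\ \inf_{\hat\theta}\ \sup_{f\in\mathcal F}\big[E_f\{\hat\theta-\theta(f)\}^2\big]^{1/2}.$$

Here $\hat\theta$ is any function of what the statistician sees, and the expectation includes $\xi$. Let

$$\rho_n=n^{-1/2}+n^{-\beta/(2s+1)}+n^{-2\alpha/(4s+1)} .$$

*Theorem 1.* The minimax root-mean-squared error from the raw sample is of order $\rho_n$. For all $n\ge2$ and $g\ge1$,

$$R_{\rm E}(n,g)\asymp\rho_n+g^{-\alpha}+g^{-\beta},\qquad R_{\rm F}(n,g)\asymp\rho_n+g^{-\alpha}. \tag{7}$$

*Theorem 2.* For all $n\ge2$ and $g\ge1$,

$$R_{\rm R}(n,g)\asymp\rho_n+g^{-\alpha-1/2}+(n^2g)^{-\alpha/(4s+2)}, \tag{8}$$

$$R_{\rm S}(n,g)\asymp R_{\rm I}(n,g)\asymp\rho_n+g^{-\alpha-1/2}+\min\big\{(n^2g)^{-\alpha/(4s+2)},\ (ng)^{-\alpha/(4s+1)}\big\}. \tag{9}$$

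*Remark 1.* The second term in the minimum is the smaller exactly when $g>n^{4s}$. The first is at most $\rho_n$ once $g\ge n^{2/(4s+1)}$. For $s\ge\frac14$ we have $4s\ge2/(4s+1)$, so $R_{\rm I}\asymp R_{\rm R}$ for all $n$ and $g$. This covers every functional that involves a derivative.

If $s<\frac14$, then $\theta=\int f^2$, and for $g\ge n^{4s}$ the rate (9) is $\{n\min(g,n)\}^{-2s/(4s+1)}$. In this case $R_{\rm S}/R_{\rm R}\to0$ if and only if $g/n^{4s}\to\infty$ and $g/n^{2/(4s+1)}\to0$. So the smoothness at which $\sqrt n$-estimation of $\int f^2$ breaks down is also the smoothness at which sequential binning starts to pay.

*Remark 2.* For the non-boundary case, let $\mathcal F^\circ$ consist of the members of $\mathcal F$ with $f^{(i)}(0)=f^{(i)}(1)$ for $i<r$. Both theorems hold for $\mathcal F^\circ$ with the terms involving $\beta$ deleted; see Appendices A.4 and B. On $\mathcal F$, the term $n^{-\beta/(2s+1)}$ with $\nu\ge1$ is the usual rate for estimating $f^{(\nu-1)}(0)$. It shows that, for $\nu\ge1$, the $\sqrt n$-convergence in remark 5 of Cheng (1997) cannot hold uniformly over $\mathcal F$.

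*Remark 3.* Randomizing only the origin and the width of equal bins does not in general give rate (8). If $s\le2m+1$, any rule in class (R) whose edges are at least $b\le1$ apart has worst case error at least $cb^\alpha$, whatever $n$ is. This is proved in Appendix B.5.

The theorems determine how far the data can be compressed without loss of rate. Write $\rho_n\asymp n^{-\tau}$, for either $\mathcal F$ or $\mathcal F^\circ$.

*Corollary 1.* Let $g=g_n$. Then $R_{\rm X}(n,g)=O(\rho_n)$ if and only if $\liminf g/n^{\kappa_{\rm X}}>0$, where

$$\kappa_{\rm E}=\frac{\tau}{\alpha\wedge\beta},\qquad \kappa_{\rm F}=\frac\tau\alpha,\qquad \kappa_{\rm R}=\max\Big\{\frac{\tau}{\alpha+\frac12},\ \frac{(4s+2)\tau}{\alpha}-2\Big\},\qquad \kappa_{\rm S}=\kappa_{\rm I}=\kappa_{\rm R}\wedge1,$$

except that $\kappa_{\rm E}=\kappa_{\rm F}$ for $\mathcal F^\circ$.

Table 1 gives examples.

TABLE 1
*Exponent $\kappa$ such that $n^\kappa$ bins are necessary and sufficient, in order, for the raw data rate on $\mathcal F$*

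| Functional | Smoothness | Equal | Fixed | Random | Sequential or ignorable |
|---|---|---|---|---|---|
| $\int f^2$ | $0<s<\frac14$ | $\frac2{4s+1}$ | $\frac2{4s+1}$ | $\frac2{4s+1}$ | $1$ |
| $\int f^2$ | $\frac14\le s\le8^{-1/2}$ | $\frac1{4s}$ | $\frac1{4s}$ | $\frac1{2s}-1$ | $\frac1{2s}-1$ |
| $\int f^2$ | $8^{-1/2}\le s\le1$ | $\frac1{4s}$ | $\frac1{4s}$ | $\frac1{4s+1}$ | $\frac1{4s+1}$ |
| $\int f^2$ | $s\ge1$ | $\frac1{2s+2}$ | $\frac1{2s+2}$ | $\frac1{2s+3}$ | $\frac1{2s+3}$ |
| $\int (f'')^2$ | $s=5$ | $\frac1{11}$ | $\frac2{33}$ | $\frac8{143}$ | $\frac8{143}$ |

*Corollary 2.* Suppose that $s>2m+\frac14$, and either that $\nu=0$ or that the class is $\mathcal F^\circ$. Let X be E, F or R, and let $g/n^{\kappa_{\rm X}}\to\infty$. Then the corresponding estimator (4), in its periodic form for $\mathcal F^\circ$, satisfies

$$nE_f(\hat\theta-\theta)^2\to4\Big\{\int f\,(f^{(\gamma+\nu)})^2-\theta^2\Big\}$$

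uniformly over the class.

For $\gamma=\nu$ this is the efficient variance of Bickel and Ritov (1988). For example, when $s=\frac12$, it is attained for $\int f^2$ with random bins as soon as $g/n^{1/3}\to\infty$. Fixed bins need $g$ of order at least $n^{1/2}$ even for the right rate.

## 4. APPLICATION TO BANDWIDTH SELECTION

The asymptotically optimal bandwidth of the local linear density estimator is $h_*=c_K\theta_{2,2}^{-1/5}n^{-1/5}$, where $c_K$ depends only on the kernel; see equation (13) of Cheng (1997).

*Corollary 3.* Let $\gamma=\nu=2$ and $s>2$, and restrict $\mathcal F$ to densities with $\theta_{2,2}\ge\theta_0$, for a sufficiently small fixed $\theta_0>0$. For each class of binning rules, the minimax root mean square of $\hat h/h_*-1$ has the order given in theorems 1 and 2, with constants depending also on $\theta_0$.

The local cubic pilot estimator in Cheng (1997) is analysed under a Lipschitz condition on $f^{(4)}$, which corresponds to $s=5$. The best possible relative errors with equal, fixed and random bins are then, respectively, of orders

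$$n^{-4/11}+g^{-4},\qquad n^{-4/11}+g^{-6},\qquad n^{-4/11}+g^{-13/2}.$$

The first limits every selector computed from equal bin counts, whatever its kernel, polynomial degree or number of plug-in stages. The last limits every selector based on an ignorable rule, including those computed from $g-1$ order statistics at given ranks.

These results concern rates, and the constants in estimator (4) have not been tuned for practice. We have not treated unknown $s$, linear binning or bins that are not intervals.

## APPENDIX A: UPPER BOUNDS

By the variance formula of Hoeffding (1948), a $U$-statistic with symmetric kernel $W$, based on a density $f\le M$, has variance at most

$$Cn^{-1}\int\Big\{\int W(x,x')f(x')\,dx'\Big\}^2dx+Cn^{-2}\iint W^2 . \tag{10}$$

### A.1. Proof of Lemma 1

Write $\delta=\delta_j$. For any function $H$, let $H_j$ be given by (1) with $H$ in place of $F$. The map $H\mapsto H_j$ is linear and reproduces polynomials of degree at most $r$. The nodes are at least $\delta/2$ apart, so Lagrange's formula gives

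$$|H_j^{(i)}(x)|\le C\delta^{-i}\sup\{|H(t)|:|t-x|\le(r+1)\delta\},\qquad 0\le i\le2m+2. \tag{11}$$

Let $p_x$ be the Taylor polynomial of $F$ of degree $r$ at $x$. Applying (11) to $F-p_x$ gives $|F_j^{(i)}(x)-p_x^{(i)}(x)|\le C\delta^{s+1-i}$. Hence

$$\|(F_{j+1}-F_j)^{(i)}\|_\infty\le C\delta^{s+1-i},\qquad \|f_j^{(2m+1)}\|_\infty\le C(1+\delta^{s-2m-1})\le C\delta^{\alpha-s-1}, \tag{12}$$

$$\|f_j^{(i)}-f^{(i)}\|_\infty\le C\delta^{s-i}\qquad(i<s,\ i\le 2m). \tag{13}$$

By (13), $\theta(f_j)\to\theta$. Since $\sum_kY_{jk}=\theta(f_{j+1})-\theta(f_j)$, the expansion follows. Also $\hat Y_*$ is a $U$-statistic with a bounded kernel, which gives its variance bound.

Fix $j$ and $k$, and define the bilinear form

$$y(H,\tilde H)=B\big[\{\chi_{jk}(H_{j+1}-H_j)\}',\ \tilde H_{j+1}'+\tilde H_j'\big].$$

Let $I^x(t)=1(x\le t)$. Then $Y_{jk}=y(F,F)$, and $\hat Y_{jk}$ is the $U$-statistic whose kernel $W_{jk}(x,x')$ is the symmetrization of $y(I^x,I^{x'})$. Moreover

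$$\int W_{jk}(x,x')f(x')\,dx'=\tfrac12\{y(I^x,F)+y(F,I^x)\}.$$

Because constants are reproduced, $W_{jk}$ vanishes unless both arguments are within $(r+2)\delta$ of $k\delta$.

The integrand of $y$ is supported on an interval of length less than $2\delta$. So (11) and (12) give, for every $k$,

$$|y(I^x,I^{x'})|\le C\delta^{-2m-1},\qquad |y(F,I^x)|\le C\delta^{s-2m}. \tag{14}$$

For interior $k$, the function $\chi_{jk}$ vanishes near 0 and 1. Integration by parts then yields

$$y(H,F)=(-1)^{\nu+1}\int\chi_{jk}(H_{j+1}-H_j)(f_{j+1}+f_j)^{(2m+1)} .$$

By (12), this is $O(\delta^{\alpha+1})$ for $H=F$ and $O(\delta^{\alpha-s})$ for $H=I^x$. With (14) and $\alpha\le2s-2m$, we obtain

$$|Y_{jk}|\le C\delta^{\alpha+1},\qquad \Big|\int W_{jk}(x,x')f(x')\,dx'\Big|\le C\delta^{\alpha-s},\qquad |W_{jk}|\le C\delta^{\alpha-2s-1}. \tag{15}$$

The supports of the $W_{jk}$ have bounded overlap, so the last two bounds also hold for $\sum_{k\in A}W_{jk}$. This kernel is supported on a set of area at most $C|A|\delta^2$, whose projection has length at most $C|A|\delta$. Now (10) gives (2).

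For $k=0$ or $2^j$ we do not integrate by parts. By (13), the derivatives of $f_j$ up to order $\nu$ are bounded. Therefore $|y(F,F)|\le C\delta^{s+1-\nu}$ and $|y(I^x,F)|\le C\delta^{-\nu}$. With (14) and $s\ge\gamma$, this gives (15) with $\beta-1$ in place of $\alpha$, and (3) follows. ∎

### A.2. Equal, Fixed and Random Bins

For bounded $g$ the estimator 0 attains the stated orders, so let $g$ be large. Scheme (a) uses only multiples of $1/g$. In schemes (b) and (c), the levels $j<J_0$ use fewer than $2^{J_0}\le\varepsilon g$ edges. Each further term uses a bounded number. Both $J_b$ and $J_1$ are $O(\log g)$, and the sizes (5) sum to at most $4\varepsilon g+J_1$. Thus fewer than $g$ edges are used if $\varepsilon$ is small enough.

By lemma 1, the bias of (4) is at most $C(2^{-\alpha J_1}+2^{-\beta J_b})$. In each scheme this is within the claimed order. We bound the standard deviation by summing those of the levels.

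For the boundary terms, $z_j\le1$ when $j_0\le j<J_b$. Their contribution is at most

$$Cn^{-1/2}\sum_{j_0\le j<J_b}\delta_j^{1/2-\nu}\le C\{n^{-1/2}+n^{-\beta/(2s+1)}\}. \tag{16}$$

The interior terms with $j<J_0$ contribute at most

$$C\sum_{j_0\le j<J_0}\big(n^{-1/2}\delta_j^{\alpha-s}+n^{-1}\delta_j^{\alpha-2s-1/2}\big). \tag{17}$$

Here $\delta_j\ge\delta_*=n^{-2/(4s+1)}$, and $n^{-1/2}=\delta_*^{s+1/4}$. Since $\alpha\le2s$, the second terms sum to $O(\delta_*^\alpha)$. If $\alpha>s$, the first terms sum to $O(n^{-1/2})$. If $\alpha\le s$, bound $\delta_j^{\alpha-s}$ by $\delta_j^{\alpha-s-1/4}$ to obtain $O(\delta_*^\alpha)$. So (17) is at most $C\rho_n$. This proves the upper bounds in theorem 1, the one for raw data following on taking $g$ large. It also proves (8) as an upper bound when $\varepsilon g\ge n^{2/(4s+1)}$.

Now consider a sampled level in scheme (c), where $2^{J_0}\asymp g$. Given $A_j$, the mean of its term in (4) is an average of $|A_j|$ numbers sampled without replacement, each of size at most $C\delta_j^\alpha$. Its conditional standard deviation is at most $C|A_j|^{-1/2}\delta_j^\alpha(z_j+z_j^2)$, by (2). As $z_j\le1+z_j^2$, its unconditional standard deviation is at most

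$$Cg^{-1/2}\{1+\min(j-J_0,J_1-j)\}\big(\delta_j^\alpha+n^{-1}\delta_j^{\alpha-2s-1}\big).$$

The first power decreases geometrically from $j=J_0$, and the second increases geometrically towards $j=J_1$. The sum over the sampled levels is therefore at most

$$Cg^{-1/2}\big\{2^{-\alpha J_0}+n^{-1}2^{(2s+1-\alpha)J_1}\big\}\le C\big\{g^{-\alpha-1/2}+(n^2g)^{-\alpha/(4s+2)}\big\}.$$

This completes the upper bound in (8).

### A.3. Sequential Bins

By the comparison in remark 1, the orders in (8) and (9) differ only if $s<\frac14$ and $g>n^{4s}$. Then $\gamma=\nu=0$ and $\alpha=2s$. We may replace $g$ by $g\wedge n$, since $(n^2)^{-\alpha/(4s+1)}\le\rho_n$, and we may assume that it is large. It suffices to show that estimator (6) has mean-squared error $O(\delta^{4s})$. Note that

$$G\le n|S|\le2G,\qquad n\delta\le2,\qquad Gn\delta^{4s+1}\asymp1. \tag{18}$$

First ignore the limit on the number of edges. Let $\bar f$ be the average of $f$ over dyadic intervals of length $\delta$. Given $S$, the mean of $\tilde\theta$ is $|S|^{-1}\int_S\bar f^2$. This is an average of $G$ bounded numbers sampled without replacement. Its variance is $O(1/G)$, and its mean is

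$$\int\bar f^2=\theta-\int(f-\bar f)^2=\theta+O(\delta^{2s}).$$

By (10), the conditional variance of $\tilde\theta$ is at most $C/(n|S|)+C/(n^2\delta|S|)$. By (18), the squared bias and both variances are $O(\delta^{4s})$.

Let $w(x,x')$ count the dyadic intervals in $S$, of length at most $2^{-\ell}$, that contain both $x$ and $x'$. The number of halvings is at most $V=\sum_{i\ne i'}w(X_i,X_{i'})$. For $x\in S$ and integer $l\ge0$, the set $\{x':w(x,x')>l\}$ has length $2^{-\ell-l}$. Hence

$$\int w(x,x')\,dx'\le\int w(x,x')^2dx'\le Cn^{-1}1(x\in S).$$

This and (10) give $E(V\mid S)\le CG$ and $\operatorname{var}(V\mid S)\le CG$, with $C$ free of $\varepsilon$. For small $\varepsilon$, Chebyshev's inequality gives $\Pr(2G+V\ge g)\le C/g$. As $\theta\le M$, stopping early adds at most $C/g\le C\delta^{4s}$ to the mean-squared error. ∎

### A.4. The Non-boundary Case

For $\mathcal F^\circ$, extend the nodes periodically, and extend $F$, $\mathbb F_n$ and $I^x$ by $H(t+1)=H(t)+H(1)$. Let $P_{jk}$ interpolate at $t_{jk},\ldots,t_{j,k+r}$, and sum over $k\in\mathbb Z$ in (1). Then $f_j$ and $F_{j+1}-F_j$ are periodic. Regard the $\chi_{jk}$ as functions on the circle, with $k$ taken modulo $2^j$. Integration by parts is now valid for every $k$, so all $2^j$ indices obey (2). Delete the boundary sum from (4), and replace $2^j-1$ there by $2^j$. The preceding arguments apply without the terms involving $\beta$.

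## APPENDIX B: LOWER BOUNDS

### B.1. Testing and Perturbations

We use the method of two priors (Tsybakov, 2009) in the following form. Suppose that, under two priors on $\mathcal F$,

(i) the means of $\theta$ differ by $\Delta$, and both standard deviations are at most $\Delta/16$;

(ii) the Kullback–Leibler divergence between the marginal laws of what is observed is at most $\frac18$.

Then every estimator has worst case root-mean-squared error at least $\Delta/8$. To see this, note that by Pinsker's inequality the test which picks the prior mean nearer to $\hat\theta$ has error probabilities summing to at least $\frac34$. Under each prior, $\theta$ is within $\Delta/4$ of its mean with probability at least $\frac{15}{16}$. So under one of them $\Pr(|\hat\theta-\theta|\ge\Delta/4)\ge\frac5{16}$.

Let $f_0(x)=1+a(\sin2\pi x+\cos2\pi x)$, with $a>0$ so small that $\|f_0\|_s<M$ and $\frac12\le f_0\le\frac32$. Every perturbation of $f_0$ below has integral 0 and $\|\cdot\|_s$-norm $O(c_0)$. We fix $c_0>0$ small enough that the perturbed functions belong to $\mathcal F$. Except for the boundary perturbation in Appendix B.4, they also belong to $\mathcal F^\circ$. A large integer $C_0$ is chosen after $c_0$.

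Divide $[0,1)$ into $D$ *cells* $C_k=[(k-1)\delta,k\delta)$, where $\delta=1/D$. Take a non-zero, infinitely differentiable $\Psi\ge0$ supported in $[\frac14,\frac34]$. Put

$$\psi_k(x)=c_0\delta^s\Psi'(x/\delta-k+1),\qquad f_\omega=f_0+\sum_k\omega_k\psi_k,\qquad\omega\in\{-1,0,1\}^D .$$

The cell probabilities do not depend on $\omega$. Integration by parts gives

$$\theta(f_\omega)=\theta(f_0)+\sum_k(l_k\omega_k+q\,\omega_k^2), \tag{19}$$

where

$$|q|=c_0^2\delta^{2s-2m+1}\int(\Psi^{(m+1)})^2,\qquad l_k=2(-1)^{\nu+1}c_0\delta^{s+1}\int f_0^{(2m+1)}(x)\,\Psi(x/\delta-k+1)\,dx .$$

Thus $|l_k|\le C\delta^{s+2}$. Also $\delta^{-s-1}\sum|l_k|\to2c_0\int\Psi\int|f_0^{(2m+1)}|>0$ as $D\to\infty$.

### B.2. Two Lemmas on Ignorable Rules

Call a cell *cut* if it contains an edge. Let $O$ be the set of indices of cut cells, so that $|O|<g$. Let $N_k$ be the number of observations in $C_k$, and let $\Lambda$ record the cell of each observation.

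Consider two priors, labelled 0 and 1, under each of which the $\omega_k$ are independent. The law of $\Lambda$ is the same under both. Given $\Lambda$, the vectors $Z_k$ of observations in the different cells are independent. Denote their conditional laws by $Q_k^0$ and $Q_k^1$.

*Lemma 2.* For an ignorable rule, the divergence between the two laws of what is observed is at most $E_0\sum_{k\in O}\mathrm{KL}(Q_k^0,Q_k^1)$. For the raw sample the same holds with $O=\{1,\ldots,D\}$.

*Proof.* This is a version of Wald's identity. Condition on $(\xi,\Lambda)$. Moving observations within uncut cells changes neither $T$ nor the values of $\mathbb F_n$ on $T$. Hence the observed data are a function of $(O,(Z_k)_{k\in O})$, and each event $\{O=A\}$ is determined by $(Z_k)_{k\in A}$. The log-likelihood ratio of $(O,(Z_k)_{k\in O})$ is therefore

$$\sum_k1(k\in O)\log\frac{dQ_k^0}{dQ_k^1}(Z_k).$$

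With the other cells held fixed, if $C_k$ is uncut for one value of $Z_k$, then it is uncut for all values. So $1(k\in O)$ is conditionally independent of $Z_k$. The logarithms are bounded, and taking expectations proves the claim. For raw data it is the additivity of divergence. ∎

A data-driven rule might try to cut the most crowded cells. The next lemma limits its success.

*Lemma 3.* Let the sample come from $f_0$, and let $\lambda=\max_kn\int_{C_k}f_0$. For every ignorable rule,

$$E\sum_{k\in O}N_k(N_k-1)\le8g\lambda+2g\lambda^2 .$$

*Proof.* Condition on $\xi$. Let $\Pi=\Pi(X_1,\ldots,X_n)$ be the partition of $[0,1)$ into the cut cells and the maximal runs of uncut cells. It has fewer than $2g$ members. For an interval $I$ made up of cells, write $p_I=\int_If_0$, and let $N_I$ be its count.

The event $\{I\in\Pi\}$ is unaffected when observations in $I$ are moved within $I$. Indeed, if $I$ contains no edge in one of the two configurations, then $T$ is the same in both. If it contains an edge in both, then in both it belongs to $\Pi$ exactly when it is a single cell.

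For $i\ne i'$, let $\Pi_{ii'}(x)$ be the partition obtained when $X_i$ and $X_{i'}$ are both replaced by $x$. The invariance just shown gives

$$\Pr(X_i\in I,\ X_{i'}\in I,\ I\in\Pi)=p_I\int_I\Pr\{I\in\Pi_{ii'}(x)\}f_0(x)\,dx .$$

Divide by $p_I$ and sum over all $I$. Exactly one member of $\Pi_{ii'}(x)$ contains $x$, so the sum is 1. Summing over $i\ne i'$ yields the identity

$$E\sum_{I\in\Pi}\frac{N_I(N_I-1)}{p_I}=n(n-1). \tag{20}$$

Now put

$$V_I=\frac{N_I(N_I-1)}{np_I}+np_I-2(N_I-1).$$

Since $N_I-1\le\{N_I(N_I-1)\}^{1/2}$, the arithmetic–geometric mean inequality shows that $V_I\ge0$. By (20),

$$E\sum_{I\in\Pi}V_I=(n-1)+n-2n+2E|\Pi|\le4g .$$

The same inequality gives $2(N_I-1)\le N_I(N_I-1)/(2np_I)+2np_I$. This rearranges to

$$N_I(N_I-1)\le2np_IV_I+2(np_I)^2 .$$

Sum over the cut cells, for which $np_I\le\lambda$, and use $V_I\ge0$ for the other members of $\Pi$. ∎

### B.3. The Terms Involving $\alpha$

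*The term $g^{-\alpha}$.* Take $D=C_0g$. In cell $k$, let $\omega_k^+$ and $\omega_k^-$ be values in $\{-1,0,1\}$ that maximize and minimize the summand in (19). Let $d_k$ be the difference between the maximum and the minimum. Then $\max(2|l_k|,|q|)\le d_k\le2|l_k|+|q|$, so

$$d_k\le C\delta^{\alpha+1},\qquad\sum_kd_k\ge c\delta^\alpha, \tag{21}$$

with constants free of $C_0$ once it is large.

For a fixed rule, the cut cells contribute at most $Cg\delta^{\alpha+1}=C\delta^\alpha/C_0$ to this sum. Changing $\omega_k^-$ to $\omega_k^+$ in all uncut cells therefore changes $\theta$ by at least $c\delta^\alpha/2$. It changes no bin probability. Hence $R_{\rm E}\ge R_{\rm F}\ge cg^{-\alpha}$.

*The term $g^{-\alpha-1/2}$.* Keep $D=C_0g$, and put $\zeta=1/(8\sqrt g)$. Let the $\omega_k$ be independent with values $\omega_k^\pm$. The probability of $\omega_k^+$ is $\frac12$ under prior 0 and $\frac12+\zeta$ under prior 1. By (21), $\Delta\ge c\zeta\delta^\alpha$. Both standard deviations are at most $C\delta^\alpha(C_0g)^{-1/2}$, so (i) holds for large $C_0$.

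The divergence $\mathrm{KL}(Q_k^0,Q_k^1)$ is at most that between the two laws of $\omega_k$, which is $-\frac12\log(1-4\zeta^2)\le4\zeta^2$. Lemma 2 bounds the total by $4g\zeta^2=\frac1{16}$. Hence $R_{\rm I}\ge cg^{-\alpha-1/2}$.

*The terms involving $n$.* If $\alpha=s+1$, then $n^{-2\alpha/(4s+1)}$ and $(n^2g)^{-\alpha/(4s+2)}$ are both at most $n^{-1/2}$, which is treated in Appendix B.4. So suppose that $\alpha=2s-2m$. Let prior 0 be concentrated at $f_0$. Under prior 1, let the $\omega_k$ be independent fair signs. Then $\Delta=D|q|\asymp\delta^\alpha$. The standard deviation under prior 1 is at most $C\delta^{s+3/2}\le C\delta^{\alpha+1/2}$, so (i) holds for large $D$.

Given $\Lambda$, write $N=N_k$, and let $u_1,\ldots,u_N$ be the values of $\psi_k/f_0$ at the observations in $C_k$. Under $Q_k^0$ they are independent with mean 0 and common variance $v$. They satisfy $|u_i|\le\eta$, where $\eta=C\delta^s\le\frac12$ for large $D$. The likelihood ratio obeys

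$$L=\frac{dQ_k^1}{dQ_k^0}=\tfrac12\prod(1+u_i)+\tfrac12\prod(1-u_i)\ge\prod(1-u_i^2)^{1/2}\ge e^{-N\eta^2}.$$

If $N\le1$, then $L=1$. If $N\eta^2>1$, then $-\log L\le N^2\eta^4$. Otherwise $L\ge e^{-1}$, so $-\log L\le1-L+C(L-1)^2$, and

$$E(L-1)^2=\tfrac12\{(1+v)^N+(1-v)^N\}-1\le\cosh(Nv)-1\le N^2\eta^4 .$$

In every case $\mathrm{KL}(Q_k^0,Q_k^1)\le C\delta^{4s}N_k(N_k-1)$.

We have $E_0N_k(N_k-1)\le Cn^2\delta^2$. For a rule in class (R), $O$ is independent of the sample. Lemmas 2 and 3 therefore bound the total divergence by

$$Cn^2\delta^{4s+1},\qquad Cgn^2\delta^{4s+2},\qquad C(gn\delta^{4s+1}+gn^2\delta^{4s+2})$$

for raw data, random rules and ignorable rules respectively. Take $D=\lceil C_0D_*\rceil$, where $D_*$ is respectively

$$n^{2/(4s+1)},\qquad(n^2g)^{1/(4s+2)},\qquad\max\{(ng)^{1/(4s+1)},(n^2g)^{1/(4s+2)}\}.$$

Then (ii) holds, and the error is at least $cD_*^{-\alpha}$. This gives the last terms of $\rho_n$, (8) and (9).

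### B.4. The Parametric and Boundary Terms

Consider $f_0$ and $f_0-c_0n^{-1/2}(f_0-1)$. Their values of $\theta$ differ by at least $cn^{-1/2}$. The divergence between the raw samples is $O(c_0^2)$, which is at most $\frac18$ for small $c_0$. This gives the term $n^{-1/2}$.

If $\nu=0$, then $g^{-\beta}\le g^{-\alpha}$ and $n^{-\beta/(2s+1)}\le n^{-1/2}$, and nothing remains. Let $\nu\ge1$. Choose an infinitely differentiable $H$ on $[0,\infty)$ that equals $x^\nu$ near 0 and vanishes beyond $\frac12$. Put $h(x)=c_0\delta^sH'(x/\delta)$. Then $\int h=0$, $h^{(i)}(0)=0$ for $i<\nu-1$, and $h^{(\nu-1)}(0)=c_0\nu!\,\delta^\beta$. Integration by parts gives

$$\theta(f_0+h)-\theta(f_0-h)=-2\{1+1(\gamma=\nu)\}\,f_0^{(\gamma)}(0)\,c_0\nu!\,\delta^\beta+4(-1)^\nu\int f_0^{(2m)}h .$$

The integral is $O(\delta^{s+1})$, and $f_0^{(\gamma)}(0)\ne0$. So the difference is at least $c\delta^\beta$ in absolute value for small $\delta$.

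For $\delta=1/(C_0g)$, the two densities give the same probabilities to equal bins. For $\delta=n^{-1/(2s+1)}/C_0$, the divergence between the raw samples is at most $Cn\delta^{2s+1}\le\frac18$. This gives both terms involving $\beta$. The classes of rules are nested, and lower bounds for raw data apply to all of them, so theorems 1 and 2 are proved. ∎

### B.5. Proof of Remark 3

Here $\alpha=2s-2m$. Take $D=\lceil C_0/b\rceil$, so that each cell holds at most one edge. On $C_k$, add to the distribution function of $f_0$ the function

$$c_0\delta^{s+1}\Psi(u)\cos(\mu u+U_k),\qquad u=x/\delta-k+1,$$

where the $U_k$ are independent and uniform on $[0,2\pi]$. The joint law of the values of $F$ at the edges does not depend on $\mu$. Nor, therefore, does the law of the data.

The prior mean of $\theta$ is

$$\theta(f_0)+\tfrac12(-1)^{(\nu-\gamma)/2}c_0^2\delta^\alpha\int\big|\{\Psi(u)e^{i\mu u}\}^{(m+1)}\big|^2du,$$

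and its standard deviation is $O(\delta^{\alpha+1/2})$. The integral tends to infinity with $\mu$. Compare $\mu=0$ with a large fixed $\mu$, chosen before $c_0$. Conditions (i) and (ii) then hold with $\Delta\asymp b^\alpha$. ∎

## APPENDIX C: PROOFS OF THE COROLLARIES

*Corollary 1.* Require each term in (7)–(9) to be $O(n^{-\tau})$. This gives $\kappa_{\rm E}$, $\kappa_{\rm F}$ and $\kappa_{\rm R}$. If $s\ge\frac14$, then $\kappa_{\rm S}=\kappa_{\rm I}=\kappa_{\rm R}\le\kappa_{\rm F}\le1$ by remark 1. If $s<\frac14$, that remark gives $\kappa_{\rm S}=\kappa_{\rm I}=1<\kappa_{\rm R}$. ∎

*Corollary 2.* Here $\alpha>s+\frac14$, and every term in the relevant rate other than $n^{-1/2}$ is $o(n^{-1/2})$. Also $J_0\to\infty$, as does $J_b$ when it is used. Fix $J\ge j_0$. For large $n$, $\hat Y_*$ and the levels $j<J$ in (4) together form a $U$-statistic with a bounded kernel and mean $\theta(f_J)$. By Appendix A.2, with the sums (16) and (17) started at $J$, the other levels estimate $\theta-\theta(f_J)$ with root-mean-squared error at most

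$$C2^{-J/4}n^{-1/2}+o(n^{-1/2}).$$

The $U$-statistic differs from its linear projection by $O(1/n)$ in root mean square. Put $e_x=\{(I^x)_J\}'$. Before centring, the influence function is

$$2B(e_x,f_J)=2(-1)^\nu\int e_xf_J^{(2m)},$$

since either $\nu=0$ or the functions are periodic. For $0<x<1$, $e_x$ has integral 1 and bounded $L^1$-norm, and it is supported within $C2^{-J}$ of $x$. By (13), the influence function tends to $2(-1)^\nu f^{(2m)}(x)$ as $J\to\infty$, uniformly in $x$ and $f$. The variance of this limit is the stated constant. Let $n\to\infty$ and then $J\to\infty$. ∎

*Corollary 3.* The map $\theta\mapsto\theta^{-1/5}$ is bi-Lipschitz on $[\theta_0,M^2]$. Truncating an estimator of $\theta$ or of $h_*$ to the corresponding range cannot increase its error. So the two minimax errors have the same order on the restricted class, and the upper bounds carry over. Take $\theta_0<\theta_{2,2}(f_0)$. For small $c_0$ all densities used in Appendix B lie in the restricted class, so the lower bounds carry over too. ∎
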